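# The Beyond-Worst-Case Complexity of Join Queries over Indexed Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

An index can prove that large parts of the search space of a join contain no answer. The size $G$ of the smallest such proof, called a box certificate, may be far below the input size.

We determine the complexity of joins in terms of $G$ by an equivalence to worst-case problems. Take a self-join-free query with one sorted table or space-partitioning tree per relation, and let $c\ge1$. Its $Z$ answers can be listed in randomised time $\tilde O(G^c+Z)$ if and only if each of finitely many explicit queries can be listed in randomised time $\tilde O(n^c+Z)$ on inputs of size $n$. A deterministic algorithm attains the largest submodular width of these queries as its exponent. For unrestricted partitioning trees, this width is the ij-width of intersection joins. The known exponent drops from $2$ to $3/2$ for the four-cycle and below $2$ for all longer cycles. It drops from $k/2$ to $3/2$ for the $k$-variable Loomis–Whitney query on tables sorted by one attribute order.

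Assuming that no Boolean Loomis–Whitney query has a near-linear algorithm, we also characterise when time $\tilde O(G+Z)$ is possible. It is possible for some choice of indices, for every global attribute order, and for every choice of indices exactly when the query is beta-, gamma-, and iota-acyclic, respectively.

## 1 Introduction

Relations are usually stored in sorted tables or search trees. These structures expose *gaps*, which are boxes that contain no tuple. A set of gaps that rules out every non-answer of a join is a *certificate*. Ngo, Nguyen, Ré and Rudra [18] and Abo Khamis, Ngo, Ré and Rudra [3] proposed to measure join algorithms by the size $G$ of the smallest certificate and the number $Z$ of answers. Such an algorithm cannot afford to read its input, and it does not know which gaps it needs.

In the worst case, a join on $n$ tuples takes time $\tilde O(n^{\mathsf{subw}}+Z)$, where $\mathsf{subw}$ is the submodular width [4, 17]. No counterpart was known for certificates. The general exponents are $\mathsf{tw}+1$ and $d/2$, for a query of treewidth $\mathsf{tw}$ with $d\ge2$ variables [3].

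This paper shows that the certificate problem is equivalent to a finite set of worst-case problems. An *indexed query* $Q$ specifies a join and how each relation is indexed. Its *prefix queries* arise by splitting each variable into digits and letting each atom keep a prefix that its index can expose.

**Theorem 1.1.** *Let $Q$ be a self-join-free indexed query, as defined in Section 3, and let $c\ge1$. The following are equivalent.*

1. *The answers of $Q$ can be listed in randomised time $\tilde O(G^c+Z)$.*
2. *The answers of every prefix query of $Q$ can be listed in randomised time $\tilde O(n^c+Z)$ on inputs of size $n$.*

The *forward* reduction rests on one observation: a partly explored index is a relation of boxes. Locating the places where answers may still hide is therefore an intersection join. Abo Khamis, Chichirim, Kormpa and Olteanu [1] showed how to turn such joins into equality joins. We show that polylogarithmically many of them suffice to find a near-minimum certificate, and that each can be kept to input size $\tilde O(G)$ and output size $\tilde O(G+Z)$.

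The *backward* reduction hides an instance of a prefix query in a large database with few gaps. Both reductions treat algorithms as black boxes, and neither uses a hardness assumption.

We call the largest submodular width of a prefix query the *certificate width* $\mathsf{certw}(Q)$. We give a deterministic algorithm with time $\tilde O(G^{\mathsf{certw}(Q)}+Z)$. This width never exceeds the earlier exponents, and Table 1 lists cases where it is smaller. For unrestricted indices it equals the ij-width of [1]. That width thus also governs ordinary equality joins on point data.

| Query | Indices | Exponent in [3] | Certificate width |
|---|---|---|---|
| Four-cycle | any | $2$ | $3/2$ |
| $k$-cycle | any | $\min(3,k/2)$ | $2-1/\lceil k/2\rceil$ |
| Loomis–Whitney, 4 variables | unrestricted | $2$ | $5/3$ |
| Loomis–Whitney, $k\ge3$ variables | sorted by one global order | $k/2$ | $3/2$ |

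*Table 1. Exponents of $G$, with one index per relation.*

Section 6 characterises near-linear time. Section 7 extends the algorithm to R-trees over interval data and to arbitrary families of gaps.

### 1.1 Example: The Four-Cycle Query

Consider
$$Q=R(A,B)\wedge S(B,C)\wedge T(C,D)\wedge U(D,A),$$
with each relation stored in a kd-tree of height $h$. At any moment, the visible but unopened nodes form a *frontier*. Four frontier boxes, one per relation, form a *witness* if they intersect on every variable. A witness is *spurious* if its intersection contains a non-answer.

Write each interval as a union of dyadic intervals, that is, of bitstring prefixes, and fix the lengths of the eight strings involved. Two strings for $A$ intersect exactly when the shorter is a prefix of the longer. Their common part becomes a join variable, and the remaining bits are private to one atom. The witnesses of a frontier of size $n$ are thus described by polylogarithmically many four-cycle queries. These can be represented compactly in time $\tilde O(n^{3/2})$ [4, 5].

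Opening every node of every spurious witness could make the frontier much larger than $G$. Instead, we pick a maximal family of spurious witnesses that share no inner node, and open only their nodes. Each picked witness contains a node above a gap of the smallest certificate, so at most $4hG$ nodes are ever opened. By maximality, every spurious witness loses a node, so none remains after $4h$ rounds. The total time is $\tilde O(G^{3/2}+Z)$.

## 2 Related Work

**Certificates.** Certificate-based analysis goes back to adaptive set intersection [12]. Minesweeper [18] extends it to joins on tables sorted by a global attribute order. For suitable orders, it achieves exponent $1$ on $\beta$-acyclic queries and $\mathsf{tw}+1$ in general. The same paper obtains $3/2$ for the triangle and proves conditional hardness for $\beta$-cyclic queries.

Tetris [3] introduces box certificates, which are at most a constant factor larger than the comparison certificates of [18]. It achieves exponents $\mathsf{tw}+1$ and $d/2$, and exponent $1$ for treewidth one, for arbitrary families of gaps. The exponent $d/2$ parallels the bound of Overmars and Yap for Klee's measure problem [19]. Later work treats the choice of gaps and domain orders [6] and the estimation of join sizes [2].

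**Intersection joins.** The work in [1] proves that a self-join-free Boolean intersection join is equivalent to finitely many equality joins. It also introduces the ij-width and $\iota$-acyclicity. Its bounds depend on the input size. Our Lemma 4.4 adapts its segment-tree rewriting, and our backward reduction combines its encoding with padding. Multiway joins on R-trees are studied in [16].

**Worst-case listing.** Marx [17] introduced submodular width, and PANDA [4] attains it. The best exponent for listing has been studied pattern by pattern [9]. Theorem 1.1 transfers any improvement in that setting to certificates.

**Sampling and covers.** Our deterministic algorithm uses the classical approximation of a vertex cover by a maximal matching. The black-box reduction combines degree peeling [20] with the multi-rate sampling of Dell, Lapinskas and Meeks [11]. Sampling is also used to keep triangle listing affordable in [13]. Theorem 7.2 uses the sample-and-add loop of Clarkson [10]; see [2] for sampling against gap boxes.

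## 3 Preliminaries

Proofs are in the appendices.

**Queries.** A join query has a multi-hypergraph $H=(V,E)$ with $d$ variables and $m$ non-empty edges, called atoms. Every variable occurs in an atom. A variable $v$ ranges over the bitstrings of length $b_v$, ordered as integers. The lengths $1\le b_v\le b$ are part of the input.

Each atom $e$ has its own relation $R_e$, which we may assume non-empty. A *point* $x$ assigns values to all variables. It is an *answer* if its projection $x_e$ lies in $R_e$ for all $e$.

The query is fixed. As in [3], $\tilde O$ hides factors polynomial in $b$, which include logarithms of relation sizes. For an unindexed input of size $n$, we rename values so that $b=O(\log n)$. A *randomised* algorithm never errs and meets its time bound with probability at least $1/2$. Running $t$ copies in parallel raises this to $1-2^{-t}$.

**Indices.** A *box* is a product of intervals. A *dyadic box* prescribes a prefix for each of its variables. Every box is a disjoint union of $\tilde O(1)$ dyadic boxes.

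**Definition 3.1 (Index).** An index for $R_e$ is a rooted tree of constant fan-out and height at most $h=\tilde O(1)$, in which every node carries a non-empty box over $e$.

- The root carries the whole space.
- The children of a node carry disjoint subsets of its box.
- The leaves carry exactly the tuples of $R_e$.

*Opening* a node reveals its children in time $\tilde O(1)$.

Quadtrees and balanced kd-trees are indices. Every index supports membership tests in time $\tilde O(1)$.

A *sorted table* has a key order on the variables of $e$. The key of a tuple is the concatenation of its values in this order. Rows are sorted by key and can be read by position. The index of the table is the binary trie of its keys, whose nodes are opened by binary search. We take $h\ge db$ to accommodate such tries.

An *indexed query* $Q$ consists of $H$ and, for every atom, either a key order or the label *unrestricted*. An unrestricted atom may come with any index. A *global order* is an order on $V$ from which all atoms take their key orders.

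Our upper bounds also cover self-joins and any fixed number of indices per relation. Use one atom for each pair of an occurrence and an index.

**Definition 3.2 (Certificate).** A *gap* of atom $e$ is a box that lies inside the box of an inner node and avoids the boxes of its children. It *covers* the points $x$ for which it contains $x_e$. A *certificate* is a set of gaps covering all non-answers. We let $G$ be one plus the least size of a certificate.

A box between two consecutive rows of a sorted table is covered by $O(b)$ gaps of the trie. Up to hidden factors, $G$ is therefore the box certificate size of [3] for these indices.

**Width.** A polymatroid is a monotone submodular set function $\mu$ with $\mu(\emptyset)=0$. It is *edge-dominated* if $\mu(f)\le1$ for every edge $f$. The submodular width of a hypergraph $P$ is
$$\mathsf{subw}(P)=\max_\mu\ \min_{\mathcal T}\ \max_{X\text{ bag of }\mathcal T}\mu(X),$$
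where $\mu$ is edge-dominated and $\mathcal T$ is a tree decomposition.

**Fact 3.3 (PANDA [4]).** *From an instance of $P$ of size $n$, one can deterministically compute, in time $\tilde O(n+n^{\mathsf{subw}(P)})$, constantly many tree decompositions of $P$ with one table per bag. The answers of $P$ are the union of the joins of these acyclic instances.*

## 4 From Indices to Equalities

This section proves that statement 2 of Theorem 1.1 implies statement 1.

### 4.1 Witnesses and Covers

Choose one box per atom. Their *cell* is the set of points whose projections lie in the chosen boxes. The choice is a *witness* if its cell is non-empty. A witness made of index nodes is *spurious* if its cell contains a non-answer.

**Lemma 4.1.** *There is a set $S$ of at most $hG$ inner nodes that meets every spurious witness.*

The set $S$ is used only in the analysis. The *frontier* initially consists of the roots, and opening a frontier node replaces it by its children. The witnesses of a frontier have disjoint cells, and these cells contain all answers. In particular, at most $Z$ of them are not spurious.

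To *test* a witness, we scan its cell, look up each point, and stop at the first non-answer. By disjointness, testing $t$ distinct witnesses of one frontier costs $\tilde O(t+Z)$. Lookups do not change the frontier.

A *cover* is a set of inner frontier nodes that meets every spurious witness of the frontier.

> **Algorithm 1.**
> 1. Start with the frontier of roots.
> 2. Repeat $mh$ times: compute a cover and open its nodes.
> 3. List the witnesses of the frontier and output the points of their cells.

**Lemma 4.2 (Correctness).** *For any choice of covers, Algorithm 1 outputs exactly the answers.*

### 4.2 Rewriting the Frontier

**Definition 4.3 (Prefix Query).** Split each variable $v$ into digits $v_1,\dots,v_m$. Choose a length $\ell_e(v)\in\{0,\dots,m\}$ for every atom $e$ and every $v\in e$, subject to one rule:

> If $e$ is sorted and $\ell_e(v)>0$, then $\ell_e(u)=m$ for every $u$ before $v$ in its key order.

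The resulting *prefix query* has the atom $\{v_j: v\in e,\ j\le\ell_e(v)\}$ for each $e$. Atoms may be empty, and unused digits are dropped. We write $\mathcal P(Q)$ for the finite set of prefix queries.

**Lemma 4.4 (Rewriting).** *For each atom $e$, let $F_e$ be a family of boxes, which are key prefixes if $e$ is sorted. Let there be $n$ boxes in total. In time $\tilde O(n)$, one can compute $\tilde O(1)$ instances of prefix queries, and for each tuple a list of* owners *in the corresponding $F_e$, with these properties.*

1. *Choosing an answer of an instance and an owner for each of its tuples gives a witness. Every witness arises in at least one and at most $\tilde O(1)$ ways.*
2. *If each $F_e$ consists of disjoint boxes, owners are unique. The answers then stand for disjoint dyadic boxes whose union is the union of the cells. Within one instance, these boxes have equal volume.*

### 4.3 Full Forward Reduction

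A listing algorithm cannot simply be run on the frontier, because there may be far more than $G^c+Z$ spurious witnesses. We run it on random subsets.

Suppose that every inner node lies in at most $D$ spurious witnesses not yet covered. By Lemma 4.1, there are at most $hGD$ such witnesses. We sample nodes so that each witness survives with probability $\tilde O(1/D)$, which leaves $\tilde O(G)$ spurious witnesses in expectation. We add their inner nodes to the cover. The next lemma lets us catch every node of degree above $D/2$ in this way, after which we halve $D$.

**Lemma 4.5 (Sampling, cf. [11]).** *Let $\emptyset\ne B\subseteq X_1\times\dots\times X_m$, where $|X_i|\le2^L$. There is $a\in\{0,\dots,L\}^m$ with*
$$2^{a_1+\dots+a_m}\ge |B|/(2L+2)^m$$
*and the following property. If each element of $X_i$ is kept independently with probability $2^{-a_i}$, then with probability at least $2^{-m}$ some member of $B$ has all its entries kept.*

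**Theorem 4.6 (Forward Reduction).** *Let $c\ge1$. If every query in $\mathcal P(Q)$ can be listed in randomised time $\tilde O(n^c+Z)$, then $Q$ can be listed in randomised time $\tilde O(G^c+Z)$.*

### 4.4 Complexity of Indexed Queries

**Definition 4.7 (Certificate Width).**
$$\mathsf{certw}(Q)=\max_{P\in\mathcal P(Q)}\mathsf{subw}(P).$$

The representation in Fact 3.3 supports deletions. This lets us compute covers greedily, as in Section 1.1.

**Theorem 4.8.** *Every indexed query $Q$ can be listed deterministically in time $\tilde O(G^{\mathsf{certw}(Q)}+Z)$.*

For every variable $v$, order the atoms containing $v$, and let $\ell_e(v)$ be the position of $e$. The hypergraphs obtained from all such orderings form the set $\tau(H)$ of [1]. Their largest submodular width is the *ij-width* $\mathsf{ijw}(H)$.

**Proposition 4.9.** *For every indexed query $Q$ with hypergraph $H$,*
$$\mathsf{subw}(H)\le\mathsf{certw}(Q)\le\mathsf{ijw}(H)\le\min\{\mathsf{tw}(H)+1,\ \max(1,d/2)\}.$$
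*If all atoms are unrestricted, then $\mathsf{certw}(Q)=\mathsf{ijw}(H)$.*

The Loomis–Whitney query $\mathrm{LW}_k$ has $k\ge3$ variables and one atom for each set of $k-1$ of them.

**Proposition 4.10.** *If every variable occurs in at most two atoms, then $\mathsf{certw}(Q)=\mathsf{subw}(H)$. For $\mathrm{LW}_k$ with any global order, the certificate width is $3/2$.*

Table 1 follows, because the $k$-cycle has submodular width $2-1/\lceil k/2\rceil$ [4, 15] and $\mathsf{ijw}(\mathrm{LW}_4)=5/3$ [1].

## 5 From Equalities to Indices: Reduction Optimality

We now show that every prefix query is needed.

**Example 5.1.** Take the $\alpha$-acyclic query $R(A,B,C)\wedge S(A,B)\wedge T(B,C)$ with global order $A,C,B$. One of its prefix queries is the triangle $R'(A,C)\wedge S(A,B)\wedge T(B,C)$.

Given a triangle instance of size $n$, let $R$ contain every tuple of $R'$ with every value of $B$. The two queries then have the same answers. The table $R$ is large, but its keys form at most $n$ runs, so $G=\tilde O(n)$. Any row of $R$ can be computed on demand. A certificate algorithm for the acyclic query therefore lists triangles. □

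**Theorem 5.2 (Backward Reduction).** *Let $Q$ be self-join-free and $c\ge1$. If $Q$ can be listed in time $\tilde O(G^c+Z)$, then every query in $\mathcal P(Q)$ can be listed in time $\tilde O(n^c+Z)$. This holds for deterministic and for randomised algorithms.*

Theorems 4.6 and 5.2 together prove Theorem 1.1. Combining the reductions with Marx's theorem shows that certificate width marks the boundary of tractability.

**Corollary 5.3.** *Assume the Exponential Time Hypothesis, and let $\mathcal C$ be a recursively enumerable class of self-join-free indexed queries. A single deterministic algorithm lists all $Q\in\mathcal C$ in time $(2b)^{f(Q)}(G+Z)^{O(1)}$, for some computable $f$, if and only if $\mathcal C$ has bounded certificate width.*

## 6 Acyclicity

We next ask which indexed queries admit time $\tilde O(G+Z)$. A hypergraph is *$\alpha$-acyclic* if it has a join tree. Call $Q$ *prefix-acyclic* if all its prefix queries are $\alpha$-acyclic.

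The *Loomis–Whitney hypothesis* states that, for every $k\ge3$, no bounded-error algorithm decides in time $\tilde O(n)$ whether an instance of $\mathrm{LW}_k$ of size $n$ has an answer. It excludes only near-linear time in the input size.

**Theorem 6.1 (Dichotomy).** *A prefix-acyclic query can be listed in time $\tilde O(G+Z)$. Under the Loomis–Whitney hypothesis, no other self-join-free indexed query can, even with randomisation.*

Prefix-acyclicity depends on the indices. Quantifying over them recovers three known notions.

A *cycle* is a sequence $(e_1,v^1,\dots,e_k,v^k)$ of distinct edges and distinct vertices with $k\ge3$ and $v^i\in e_i\cap e_{i+1}$, where $e_{k+1}=e_1$. It is a *$\beta$-cycle* if no $v^i$ lies in a third edge of the cycle. It is a *$\gamma$-cycle* if at most one does. A hypergraph is $\beta$-acyclic if it has no $\beta$-cycle, $\gamma$-acyclic if it has no $\gamma$-cycle [14], and $\iota$-acyclic if it has no cycle [1].

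**Theorem 6.2 (Characterisation).** *A hypergraph $H$ is*

1. *$\beta$-acyclic if and only if some choice of indices makes it prefix-acyclic, in which case a global order does;*
2. *$\gamma$-acyclic if and only if every global order makes it prefix-acyclic;*
3. *$\iota$-acyclic if and only if every choice of indices makes it prefix-acyclic, or equivalently every choice of key orders does.*

Part 1 recovers the boundary found in [18]. The query of Example 5.1 is $\beta$-acyclic but not $\gamma$-acyclic. It takes near-linear time under the order $B,A,C$ and encodes triangles under $A,C,B$.

## 7 Overlapping Boxes

**R-trees over interval data.** Let the tuples be boxes, and allow the children of a node to overlap. The answers of the intersection join are the witnesses that consist of leaves.

Let $C$ be the least number of inner nodes that meet all other witnesses. Any top-down traversal that continues until every frontier witness consists of leaves opens at least $C$ nodes.

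**Theorem 7.1.** *On such trees, of constant fan-out and height $\tilde O(1)$, a deterministic algorithm lists the $Z$ answers of the intersection join. It opens at most $mC$ nodes and takes time $\tilde O((C+1)^{\mathsf{ijw}(H)}+Z)$.*

**Arbitrary gaps.** The most general model of [3] has a family $\mathcal B$ of dyadic boxes, each over an edge of $H$. An oracle returns, in time $\tilde O(1)$, all boxes that cover a given point. The answers are the uncovered points. Here $G$ is one plus the least size of a subfamily covering the same points as $\mathcal B$.

Let $kH$ be $H$ with every edge repeated $k$ times, and put
$$\mathsf{ijw}^*(H)=\sup_k\mathsf{ijw}(kH).$$

**Theorem 7.2.** *For every $\varepsilon>0$, the answers in this model can be listed in randomised time $\tilde O(G^{\mathsf{ijw}^*(H)+\varepsilon}+Z)$. Conversely, an algorithm with time $\tilde O(G^c+Z)$, where $c\ge1$, lists every query in $\tau(kH)$, for every fixed $k$, in time $\tilde O(n^c+Z)$.*

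Repeating edges changes neither $\mathsf{tw}$ nor $d$, so the upper bound of Proposition 4.9 also applies to $\mathsf{ijw}^*$. If $H$ has treewidth one, then $kH$ is $\iota$-acyclic and $\mathsf{ijw}^*(H)=1$. Up to $\varepsilon$ and randomisation, Theorem 7.2 thus implies all three certificate bounds of [3].

## 8 Conclusion and Future Work

For self-join-free queries with one index per relation, listing in terms of certificate size has the same exponent as worst-case listing of the hardest prefix query. The certificate width gives an explicit upper bound on this exponent. Whether that bound is exact for a given query is now a question about worst-case joins.

The backward reduction remains open when one relation has several indices, since these may encode work that the reduction cannot simulate cheaply. It is also open whether the supremum defining $\mathsf{ijw}^*$ is always attained.

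## A Missing Details from Section 4

### A.1 Proof of Lemma 4.1

Every gap of a smallest certificate belongs to an inner node. Put these nodes and their ancestors into $S$. This adds at most $h$ nodes per gap.

Let $(u_e)_{e\in E}$ be a spurious witness, and let $x$ be a non-answer in its cell. Some gap of the certificate covers $x$. Say it belongs to node $u$ in the index of atom $e$. The boxes of $u$ and $u_e$ both contain $x_e$, so these nodes lie on one root-to-leaf path. Proper descendants of $u$ avoid the gap. Hence $u_e$ is $u$ or an ancestor of $u$, and $u_e\in S$. □

### A.2 Proof of Lemma 4.2

We claim that after $j$ rounds, the depths of the nodes of any spurious frontier witness sum to at least $j$. This is trivial for $j=0$.

Take such a witness after round $j\ge1$. Replace each node exposed in that round by its parent. The cell can only grow, so the result is a spurious witness of the previous frontier. It contains a node of the cover, which has since left the frontier. At least one replacement therefore took place, and the claim follows by induction.

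A spurious witness contains an inner node, so its depth sum is below $mh$. None remains after $mh$ rounds. The cells then contain all answers and nothing else. □

### A.3 Proof of Lemma 4.4

Split each box into $\tilde O(1)$ disjoint dyadic *pieces*, which it owns. A key prefix is its own only piece. A *profile* fixes a string length $\lambda_e(v)$ for every $e$ and every $v\in e$. There are $\tilde O(1)$ profiles. We build an instance for each profile in which every atom has a piece with the prescribed lengths.

For a variable $v$, let $\lambda_1<\dots<\lambda_j$ be its distinct positive lengths in the profile, so $j\le m$. Put $\lambda_0=0$. Digit $v_i$ consists of bits $\lambda_{i-1}+1,\dots,\lambda_i$ for $i\le j$, and is the empty string for $i>j$. Set
$$\ell_e(v)=\begin{cases}0&\text{if }\lambda_e(v)=0,\\ i&\text{if }\lambda_e(v)=\lambda_i\text{ with }0<i<j,\\ m&\text{if }\lambda_e(v)=\lambda_j>0.\end{cases}$$
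The relation for $e$ consists of its pieces with the prescribed lengths, cut into digits.

If a key prefix has positive length at $v$, it has full length at every earlier variable. Those variables receive $\ell_e=m$, so the rule of Definition 4.3 holds.

Strings for one variable have a common extension exactly when they agree on their shared digits. The answers of all instances therefore correspond bijectively to the choices of one piece per atom with non-empty cell. A choice of boxes is a witness exactly when it contains such a choice of pieces, and it contains at most $\tilde O(1)$ of them. This proves property 1.

If each family is disjoint, then so are its pieces, and different choices of pieces have disjoint cells. Such a cell is a dyadic box with string length $\max_e\lambda_e(v)$ at $v$. Its volume depends only on the profile. This proves property 2. □

### A.4 Proof of Lemma 4.5

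View $B$ as a trie of depth $m$. For $i=m,m-1,\dots,1$, group the surviving nodes at depth $i-1$ by the value $\lfloor\log_2(\text{number of children})\rfloor$. There are at most $L+1$ groups. Retain the group with the most leaves below it, and call its value $a_i$.

Each step removes entire subtrees, so it does not change the child counts of surviving deeper nodes. In the end, every node at depth $i-1$ has at least $2^{a_i}$ and fewer than $2^{a_i+1}$ children. At least $|B|/(L+1)^m$ leaves survive, and at most $2^{m+\sum a_i}$ do. This gives the inequality.

Now reveal the samples of $X_1,\dots,X_m$ in order and walk down from the root. At step $i$, some child of the current node is kept with probability at least
$$1-(1-2^{-a_i})^{2^{a_i}}\ge1/2.$$
The walk reaches a leaf with probability at least $2^{-m}$. □

### A.5 Proof of Theorem 4.6

Put $L=db$ and $M=2(2L+2)^m$. By disjointness, a frontier has at most $2^L$ nodes per atom and at most $2^L$ witnesses. Lemma 4.4 and the assumed algorithms let us list the witnesses among any subset of the frontier.

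**Computing a cover.** Start with no node marked, and run phases $D=2^L,2^{L-1},\dots,1$. Within a phase, a node is *free* if it was unmarked when the phase began. A witness is *live* if it is spurious and all its nodes are free.

For every $a\in\{0,\dots,L\}^E$ with $2^{\sum a_e}\ge D/M$, repeat the following steps $\rho$ times, where $\rho$ is fixed below.

1. Keep each free frontier node of atom $e$ independently with probability $2^{-a_e}$.
2. List and test the witnesses among the kept nodes.
3. Mark all inner nodes of those that are spurious.

The last phase includes $a=0$, which lists every live witness. The marked nodes therefore always form a cover. By Lemma 4.2, Algorithm 1 never errs.

**The invariant.** Call phase $D$ *good* if every inner node lies in at most $D$ live witnesses. The first phase of every round is good.

Suppose that an inner node $u$ lies in more than $D/2$ live witnesses. Apply Lemma 4.5 to these witnesses. The resulting vector satisfies $2^{\sum a_e}\ge D/M$, so the phase uses it. Thus $u$ stays unmarked with probability at most $(1-2^{-m})^\rho$. If all such nodes are marked, the next phase is good.

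There are $mh(L+1)$ phases in total and at most $m2^L$ nodes in each. Some $\rho=\tilde O(1)$ therefore makes all phases good with probability at least $7/8$.

**Sample sizes.** Let $K=\tilde O(1)$ bound the total number of samples. By Lemma 4.1, a good phase has at most $hGD$ live witnesses. Each survives a sample with probability at most $M/D$. Conditional on the past, a sample in a good phase thus contains at most $MhG$ spurious witnesses in expectation.

By Markov's inequality and a union bound, with probability at least $7/8$ no sample in a good phase contains more than $8KMhG$ of them.

**Running time.** There are $\tilde O(1)$ calls to the listing algorithms. By running copies in parallel, we make all calls meet their bounds with probability at least $7/8$.

With probability at least $5/8$, all three events hold. Then only $\tilde O(G)$ nodes are ever marked, so every frontier has size $\tilde O(G)$. Each call has input size $\tilde O(G)$ and output size $\tilde O(G+Z)$, and the tests for one sample cost $\tilde O(G+Z)$. The final step lists at most $Z$ witnesses and exactly $Z$ points. The total is $\tilde O(G^c+Z)$. □

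### A.6 Proof of Theorem 4.8

Let $w=\mathsf{certw}(Q)\ge1$. For a frontier of size $n$, Lemma 4.4 and Fact 3.3 produce $\tilde O(1)$ acyclic instances in time $\tilde O(n^w)$. For each atom, attach its table of (tuple, owner) pairs to a bag containing the atom. The answers of the resulting acyclic instances represent exactly the witnesses, each $\tilde O(1)$ times.

**Enumeration under deletions.** For each edge of a join tree, group the rows on both sides by their shared values, and store the groups in balanced search trees. Whenever a group is empty, delete the opposite group. Over any sequence of deletions, this costs time near-linear in the instance size. It removes no row of a surviving answer. It also ensures that every consistent choice of rows on a subtree containing the root extends to an answer.

Order the tables in preorder and the answers lexicographically. To find the successor of an answer, locate the last table such that all earlier chosen rows survive and a later row matching its parent exists. Take the first such row, and complete the answer with the first matching rows. This takes time $\tilde O(1)$, even if deletions occurred in between.

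**Computing a cover.** Enumerate the instances one after another and test each witness. If it is spurious, *select* it, mark its inner nodes, and delete their owner rows from all instances. A spurious witness with no marked node at the end would have survived, been enumerated, and been selected. So the marked nodes form a cover.

**Running time.** A marked node is opened and never returns to the frontier. Over the whole run, the selected witnesses therefore share no inner node. Each contains a node of the set $S$ from Lemma 4.1. Hence at most $|S|$ witnesses are selected and at most $m|S|$ frontier nodes are opened. Every frontier has size $\tilde O(G)$.

In one round, the selected witnesses are tested once each. The at most $Z$ non-spurious witnesses are tested $\tilde O(1)$ times each. A round thus costs $\tilde O(G^w+Z)$. So does the final step, where duplicates are removed by sorting. There are $mh=\tilde O(1)$ rounds. □

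### A.7 Proof of Proposition 4.9

**Deleting and duplicating vertices.** Let $P'$ arise from $P$ by replacing each vertex with a possibly empty set of twins. An edge-dominated polymatroid $\mu$ for $P'$ gives one for $P$, by evaluating $\mu$ on the union of the twin sets. A tree decomposition of $P$ gives one of $P'$ by substitution, with the same bag values. Hence $\mathsf{subw}(P')\le\mathsf{subw}(P)$. The same substitution preserves join trees.

**Comparison with $\mathsf{subw}$ and $\mathsf{ijw}$.** The prefix query with all lengths $m$ becomes $H$ when surplus twins are deleted. So $\mathsf{subw}(H)\le\mathsf{certw}(Q)$.

Given any prefix query, order the atoms containing $v$ by $\ell_e(v)$. Every digit of $v$ then occurs in a suffix of this order. The corresponding member of $\tau(H)$ has one digit for every non-empty suffix. The prefix query therefore arises from it by deleting and duplicating vertices, and $\mathsf{certw}(Q)\le\mathsf{ijw}(H)$. If all atoms are unrestricted, then $\tau(H)\subseteq\mathcal P(Q)$, which gives equality.

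**The treewidth bound.** Let $P\in\tau(H)$, and let $\mu$ be edge-dominated. All digits of one variable lie in one edge, so together they have value at most $1$. Substituting digits for variables in a tree decomposition of $H$ gives the bound $\mathsf{tw}(H)+1$. This also settles the case $d=1$.

**The bound $d/2$ for $d\ge2$.** Put $t(v_j)=\mu(\{v_1,\dots,v_j\})\le1$. Eliminate the digits in non-increasing order of $t$, taking later digits of a variable first. Two digits are adjacent if they share an edge.

For a digit $x$, let $K$ be its connected component among the digits eliminated up to and including $x$. Its bag consists of $x$ and the remaining neighbours of $K$. These are the bags of the standard tree decomposition of an elimination order.

If $t(x)\le1/2$, the bag lies in a union of $d$ prefixes of value at most $1/2$ each. Its value is at most $d/2$.

Now let $t=t(x)>1/2$. If a variable $u$ meets $K$, then $K$ contains all its eliminated digits, since they are pairwise adjacent. Let $Y_u$ be the prefix of $u$ that ends at the first of them. Then:

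- $Y_u$ contains all digits of $u$ in the bag;
- $\mu(Y_u)\ge t$, with equality for the variable of $x$;
- every edge that meets $K$ in a digit of $u$ contains $Y_u$.

By submodularity, adding part of such an edge to a set that contains $Y_u$ raises its value by at most $1-t$.

Start with $Y_u$ for the variable of $x$. As $K$ is connected, the other sets $Y_u$ can be added one at a time, each lying in an edge with an earlier one. For a variable that avoids $K$, consider its last digit in the bag, if there is one. That digit and its whole prefix lie in an edge with some $Y_u$, so this prefix can be added too. The bag therefore has value at most
$$t+(d-1)(1-t)\le d/2.\qquad\square$$

### A.8 Proof of Proposition 4.10

Call a vertex *private* if it lies in one edge. Adding private vertices to a hypergraph of submodular width $w$ gives width at most $\max(1,w)$, because each enlarged edge can be attached as a leaf bag.

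If every variable lies in at most two atoms, each prefix query arises from $H$ by deleting vertices, duplicating vertices, and adding private vertices. This proves the first claim.

For $\mathrm{LW}_k$, the global order induces an order on digits. Each atom of a prefix query has a cut position. It keeps all digits up to that position, except those of its missing variable.

Take the three atoms with the latest cuts. A digit up to the third-latest cut lies in at least two of them. A later digit that is not private lies in both of the first two. Giving weight $1/2$ to each of the three atoms thus fractionally covers all non-private digits. By Shearer's inequality, a single bag of these digits has value at most $3/2$.

For the lower bound, take the three atoms that each miss one of the first three variables, and cut them after the third variable. Make all other atoms empty. This prefix query is a triangle with duplicated vertices, so its width is $3/2$. □

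## B Missing Details from Section 5

### B.1 Proof of Theorem 5.2

Let $P\in\mathcal P(Q)$ have lengths $\ell_e(v)$. Take an instance of size $n$. We may assume that its relations $P_e$ are non-empty. Encode its values by strings of a common length $s=O(\log n)$.

**The database.** Put $k_v=\max_e\ell_e(v)$. Set $b_v=sk_v$ if $k_v>0$, and $b_v=1$ otherwise. The *visible bits* of atom $e$ are the first $s\ell_e(v)$ bits of each $v\in e$. Let $R_e$ contain all tuples whose visible bits spell a tuple of $P_e$.

A point is an answer of $Q$ exactly when its digits form an answer of $P$. Only the single bits of variables with $k_v=0$ remain free. Each answer of $P$ therefore corresponds to at least one and at most $2^d$ answers of $Q$.

**The indices.** If $e$ is sorted, the rule in Definition 4.3 makes its visible bits an initial segment of the key. If $e$ is unrestricted, order its bits with the visible ones first, keeping the bits of each variable in their natural order. In both cases, use the binary trie for this bit order. It is a kd-tree with midpoint splits and satisfies Definition 3.1.

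Below the visible bits, every subtree is complete. The trie thus has only $O(nb)$ missing children, each of which is a gap. Together, these gaps cover every non-answer, so $G=\tilde O(n)$.

**The simulation.** We never write down $R_e$. Sort the visible strings of $P_e$. A trie node can then be opened by binary search. Suppose that $e$ has $r$ other bits, and number rows and strings from zero. Row $i$ consists of visible string number $\lfloor i/2^r\rfloor$, followed by the $r$-bit encoding of $i\bmod2^r$.

Every access is simulated in time $\tilde O(1)$, and $b=O(\log n)$. Run the algorithm for $Q$, and keep the answers whose free bits are zero. This lists $P$ in time $\tilde O(n^c+Z)$. □

### B.2 Proof of Corollary 5.3

The algorithm of Theorem 4.8 is uniform in $Q$, and its hidden factors are bounded by $(2b)^{f(Q)}$ for a computable $f$. This settles the bounded case.

Otherwise, the prefix queries of $\mathcal C$ form a recursively enumerable class of unbounded submodular width. Under the Exponential Time Hypothesis, deciding such a class is not fixed-parameter tractable [17].

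Suppose that the stated algorithm exists. Given an instance of a prefix query $P$, enumerate $\mathcal C$ until a query $Q$ with $P\in\mathcal P(Q)$ appears. Run the simulation of Section B.1 for the time allowed when $Z=0$, using the bound on $G$ obtained there. If it halts, its output decides $P$. If it does not, $P$ has an answer.

Since $(\log n)^{f(Q)}\le g(Q)\,n$ for a computable $g$, this is a fixed-parameter algorithm, a contradiction. □

## C Missing Details from Section 6

### C.1 Proof of Theorem 6.1

A prefix-acyclic query has certificate width $1$, so Theorem 4.8 applies.

Otherwise, some prefix query $P$ is not $\alpha$-acyclic. By Theorem 5.2, an algorithm with time $\tilde O(G+Z)$ would list $P$ in time $\tilde O(n+Z)$. Run several copies, and report that an answer exists if none halts within the bound for $Z=0$. This decides $P$ with bounded error in time $\tilde O(n)$.

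For every self-join-free query that is not $\alpha$-acyclic, some Boolean $\mathrm{LW}_k$ reduces to it in linear time [7]. This contradicts the hypothesis. □

### C.2 Proof of Theorem 6.2

We use the equivalence of the following conditions [8, 14].

- The hypergraph is $\beta$-acyclic.
- Every subfamily of its edges is $\alpha$-acyclic.
- Its vertices have a *nested order*: for each $v$, the edges containing $v$, restricted to $v$ and its predecessors, form a chain under inclusion.

**Part 1.** Under any choice of indices, we may give some atoms all their digits and the others none. Prefix-acyclicity thus implies that every subfamily of $H$ is $\alpha$-acyclic.

Conversely, take a nested order of $H$ as the global order. Consider the edges of a prefix query that contain a digit $v_j$. Restricted to $v_j$ and its predecessors, each consists of $v_1,\dots,v_j$ and all digits of its earlier variables. These sets form a chain. The prefix query therefore has a nested order and is $\alpha$-acyclic.

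**Part 2.** Suppose that $H$ has a $\gamma$-cycle $(e_1,v^1,\dots,e_k,v^k)$ in which only $v^k$ may lie in a third edge. Start the global order with $v^1,\dots,v^k$. Cut $e_1$ and $e_k$ after $v^k$, cut the other atoms of the cycle after $v^{k-1}$, and make all remaining atoms empty. The result is a graph cycle with duplicated vertices, which is not $\alpha$-acyclic.

Conversely, fix a global order for which some prefix query is not $\alpha$-acyclic. That query has a $\beta$-cycle. Among all prefix queries for this order, choose a shortest $\beta$-cycle $(f_1,x^1,\dots,f_k,x^k)$. Let $e_i$ be the atom from which $f_i$ arises.

Digits of one variable occur in nested sets of edges, so the $x^i$ belong to distinct variables. Call $(i,j)$ *hidden* if $e_j$ contains the variable of $x^i$ but $x^i\notin f_j$. There are three cases.

*No pair is hidden.* The atoms $e_i$ and the variables of the $x^i$ form a $\beta$-cycle of $H$.

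*We have $k=3$.* The two edges that contain the last of the three digits have no hidden pair. The third edge contains both earlier digits. Only the last variable can therefore lie in a third atom, and $H$ has a $\gamma$-cycle.

*We have $k\ge4$ and some pair is hidden.* Choose a hidden pair $(i,j)$ with $x^i$ earliest in the order. Extend $f_j$ along its key up to $x^i$. This gives another prefix query. By the choice of $i$, no other digit of the cycle enters $f_j$.

The new incidence splits the cycle into two closed parts, one on $f_j,\dots,f_i$ and one on $f_{i+1},\dots,f_j$. In each part, every digit lies in exactly two edges. Their lengths are at least $2$ and sum to $k+1$. One of them is thus a $\beta$-cycle of length between $3$ and $k-1$, contrary to minimality. So this case does not occur.

**Part 3.** If $H$ is $\iota$-acyclic, all members of $\tau(H)$ are $\alpha$-acyclic [1, Theorem 6.3]. By Section A.7, so is every prefix query.

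If $H$ has a cycle, start the key of each of its atoms with the two adjacent cycle variables. Cut these atoms after those variables, and make all other atoms empty. This again gives a graph cycle with duplicated vertices. □

## D Missing Details from Section 7

### D.1 Proof of Theorem 7.1

We first justify the remark on $C$. Suppose that a traversal stops when every frontier witness consists of leaves. Take a witness that contains no opened node. Each of its nodes lies on or below the frontier, and the corresponding frontier nodes form a witness. They are leaves, so the original witness consists of leaves. The opened nodes thus meet all other witnesses.

For the algorithm, call a witness spurious if it contains an inner node. Tests now need no lookups. Let $S$ be a set of $C$ inner nodes that meets all spurious witnesses.

The depth argument of Section A.2 still applies, since replacing nodes by their parents keeps a witness spurious. After $mh$ rounds, every frontier witness consists of leaves. Every answer lies below a frontier witness, so these witnesses are exactly the answers.

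Apart from the tests, Section A.6 uses only property 1 of Lemma 4.4, which allows overlapping boxes. It therefore selects at most $C$ witnesses and opens at most $mC$ nodes. Every frontier has size $O(C+1)$, and each round costs $\tilde O((C+1)^{\mathsf{ijw}(H)}+Z)$. □

### D.2 Proof of Theorem 7.2

Put $w=\mathsf{ijw}^*(H)$. Fix an integer $q\ge dw/\varepsilon$, and let $k=(q+1)^d$.

**Representing the uncovered points.** Take $n$ explicit boxes, and let $U$ be the set of points that they leave uncovered. Their endpoints cut each axis into at most $2n+1$ intervals. Number these intervals in order by $\Lambda$-bit strings, where $\Lambda$ is a positive multiple of $q$ and $\Lambda\le\log_2(2n+1)+q$.

In these coordinates, split each box into dyadic boxes. Subdivide further until every string length is a multiple of $\Lambda/q$. The last step costs a factor of at most $2^{d\Lambda/q}$, so $\tilde O(n^{1+d/q})$ boxes result.

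Group the boxes of each edge by their length vector. There are at most $k$ groups per edge. The complement of one group is a disjoint union of $\tilde O(n^{1+d/q})$ dyadic boxes, namely the missing children of its trie. The complement of an empty group is the whole space. Translate these complements back to the original coordinates and discard empty boxes.

We obtain a disjoint family of boxes for each edge of $kH$, and $U$ is the union of the cells of their witnesses. Apply Lemma 4.4 and Fact 3.3 to $kH$ with unrestricted atoms. In time $\tilde O(n^{w+\varepsilon})$, this gives $\tilde O(1)$ acyclic instances. Their answers stand for dyadic boxes that partition $U$, and each box is represented at least once and at most a constant number of times.

We can now list $U$ in further time $\tilde O(|U|+1)$. We can also sample from it. Count the answers of each acyclic instance along its join tree. Choose an instance with probability proportional to its count times its box volume, then a uniform answer, and then a uniform point of its box. A sample costs $\tilde O(1)$, and each point of $U$ has probability $\Omega(1/|U|)$.

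**Finding the boxes.** Put $L=db$ and guess a power of two $g$. Start with no boxes, and repeat the following $L$ times, stopping early if $U$ is empty. Draw $\rho g$ samples from $U$, add all boxes that the oracle returns for them, and rebuild the representation. Finally, list $U$ and output the points for which the oracle returns nothing. This output is always correct.

Suppose that $G\le g<2G$, and fix a smallest certificate. In one iteration, a certificate box that covers at least $|U|/(4g)$ points of $U$ is missed with probability $e^{-\Omega(\rho)}$. Since $G\le2^L+1$, some $\rho=\tilde O(1)$ ensures, with probability at least $1/2$, that no such box is ever missed.

The other certificate boxes together cover at most $|U|/4$ points of $U$. The next uncovered set therefore has size at most $Z+|U|/4$. After $L$ iterations, $|U|\le2Z+1$. Only $\tilde O(G)$ boxes are collected, so the run takes time $\tilde O(G^{w+\varepsilon}+Z)$. Run all $O(L)$ guesses in parallel and return the first completed output.

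**The converse.** Apply the construction of Section B.1 to $kH$ with unrestricted atoms. It turns an instance of a query in $\tau(kH)$ into $\tilde O(n)$ dyadic gaps, each over an edge of $H$. Their uncovered points give the answers with constant multiplicity. The oracle is simulated by lookups in the tries, so the assumed algorithm lists the instance in time $\tilde O(n^c+Z)$. □
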